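\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,linkcolor=MidnightBlue,citecolor=MidnightBlue,urlcolor=MidnightBlue]{hyperref}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Law}{Law}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\title{Generalization via Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A model is trained on finitely many requirements and is then expected to satisfy others. How many must it see? This is the \emph{proxy complexity} of Aligned-PAC learning, the main question left open by Shalev-Shwartz and Shashua. We characterize it, up to polynomial factors, for every hypothesis class, every bounded outer loss, and every finite family $\mathcal P$ of possible requirements. The relevant quantity is the \emph{conflict number}: how many random requirements must be drawn before they are as hard to satisfy as the population they came from. The conflict number bounds the proxy complexity from below. For every $\alpha>0$, a polynomial in the conflict number, taken at a proportionally finer accuracy, plus $O((\log|\mathcal P|)^\alpha)$ bounds it from above. An algebraic construction shows that this dependence on $\mathcal P$ is the right one: it cannot be replaced by any fixed subpolynomial function of $\log|\mathcal P|$. The results assume neither uniform convergence, nor realizability, nor a learning oracle, and they apply to every bounded-loss problem with a finite domain in Vapnik's general setting of learning. They are statistical results, and our learners are not computationally efficient.
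\end{abstract}

\section{Introduction}

In Aligned-PAC learning~\cite{aligned}, an intention is represented by a population of requirements, called proxies. A learner sees a sample of them and is judged on the population. Shalev-Shwartz and Shashua show how to validate a trained model and, given a suitable oracle, how to satisfy the sampled proxies. They leave open when a sample of proxies is enough to learn from, and they ask which properties of the requirements determine the answer.

The classical response is to measure the capacity of the hypothesis class. Consider, however, what sampled requirements are needed for. A driving policy may be required to avoid each of a million kinds of obstacle. An expressive class contains policies that avoid any chosen subset of them, so its capacity is enormous. Yet a learner who knows the list of possible requirements needs no sample here, since it can avoid every obstacle. The situation is different when one possible requirement says to yield at a merge and another says to proceed. No policy does both, and only data can tell which is intended. This suggests that the cost of learning comes from conflicts among requirements.

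Conflicts need not come in pairs. They may involve many requirements at once, and they may be a matter of degree. We therefore measure them through \emph{feasibility}. Draw $k$ requirements and compute the best score that any model achieves on them. If $k$ is small, the sample misses conflicts and this score is too optimistic. The conflict number is the value of $k$ at which the optimism disappears. It concerns only the optimal score, and says nothing about whether the models that attain it generalize.

A learnable problem must have a small conflict number, by an argument of Shalev-Shwartz, Shamir, Srebro, and Sridharan~\cite{ssss}. Our subject is the converse. If a small sample reveals how well the requirements can be satisfied, does a small sample also reveal how to satisfy them?

We show that it does, up to an overhead whose form we determine. Let $b$ be the logarithm of the number of possible requirements, which is essentially the length of the description of one requirement. A short argument gives a learner whose proxy complexity is the conflict number times $b$, at any fixed accuracy. This is not yet satisfactory, because a requirement includes a data distribution, and its description can be longer than that of the model. Our main theorem replaces $b$ by $b^\alpha$ for every $\alpha>0$. Our second main theorem shows that one can go no further: there are problems with uniformly bounded conflict numbers whose proxy complexity exceeds any prescribed subpolynomial function of $b$.

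These results also concern ordinary learning. In Vapnik's general setting, uniform convergence is not necessary for learning, and no VC-like dimension characterizes learnability on arbitrary infinite domains~\cite{ssss,undecidable}. On finite domains, our theorems show that the bias of the minimal training error determines the sample complexity, up to a polynomial and an overhead smaller than every power of the logarithm of the domain size.

\section{The feasibility gap}
\label{sec:framework}

We use the notation of~\cite{aligned}. A proxy $t=(\ell_t,\mathcal D_t,\tau_t)$ consists of an inner loss, an example distribution, and a threshold. Given a hypothesis class $\mathcal H$ and an outer loss $L:\mathbb R^2\to[0,1]$, write
\[
r_t(h)=\E_{x\sim\mathcal D_t}\ell_t(h,x),\qquad c(h,t)=L(r_t(h),\tau_t).
\]
The main examples are the pass/fail loss $\mathbf 1[u>\tau]$ and the squared violation $[u-\tau]_+^2$, truncated at one. The class $\mathcal H$ is arbitrary. To allow ensembles, take $\mathcal H$ to be the class of ensembles.

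Let $\mathcal P$ be a known finite family of at least two proxies, such as all proxies that a program of a given length can describe. Put
\[
b=\log|\mathcal P|,
\]
where logarithms are natural. A \emph{population} is any distribution $\mathcal T$ on $\mathcal P$. Its risk and optimal risk are
\[
R(h;\mathcal T)=\E_{t\sim\mathcal T}c(h,t),\qquad
R^*(\mathcal T)=\inf_{h\in\mathcal H}R(h;\mathcal T).
\]

A learner $\mathcal A$ receives $n$ independent proxies from an unknown population and returns one hypothesis in $\mathcal H$, possibly at random. Until Section~\ref{sec:examples}, it observes each sampled proxy exactly. The minimax excess risk and the \emph{proxy complexity} are
\[
\err(n)=\inf_{\mathcal A}\sup_{\mathcal T}
\Bigl(\E R(\mathcal A(t_1,\ldots,t_n);\mathcal T)-R^*(\mathcal T)\Bigr),
\qquad
n^*(\epsilon)=\min\{n\geq1:\err(n)\leq\epsilon\}.
\]
As usual, repetition and validation convert a guarantee in expectation into one with high probability.

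Let $\mathcal T_k$ denote the empirical distribution of $k$ independent draws from $\mathcal T$.

\begin{definition}[Feasibility gap and conflict number]
The feasibility gap and the conflict number are
\[
\kappa(k)=\sup_{\mathcal T}\bigl(R^*(\mathcal T)-\E R^*(\mathcal T_k)\bigr),
\qquad
K(\epsilon)=\min\{k\geq1:\kappa(k)\leq\epsilon\}.
\]
\end{definition}

The mis-alignment gap of~\cite{aligned} is $R(h;\mathcal T)-R(h;\mathcal T_k)$, and uniform convergence bounds its supremum over $h$. The feasibility gap minimizes each of the two terms separately, and can be far smaller. In the driving example, suppose that there are $d$ contested merges and $U$ kinds of obstacle, and that $\mathcal H$ contains every combination of behaviors. Uniform convergence requires order $d+U$ proxies. Both optimal risks are attained among the $2^d$ policies that avoid all obstacles, so $\kappa(k)\leq\sqrt{d/k}$ for every $U$.

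Any method of validating feasibility bounds the conflict number. Suppose that a $[0,1]$-valued statistic of $k$ proxies estimates $R^*(\mathcal T)$ with mean absolute error at most $\eta$, for every $\mathcal T$. Apply it to $k$ draws from $\mathcal T_{k'}$. These are distributed as draws from $\mathcal T$ unless an index repeats, and hence $\kappa(k')\leq2\eta+k^2/k'$. Our upper bounds thus convert every estimator of the optimal risk into a learner.

Finally, the function $c:\mathcal H\times\mathcal P\to[0,1]$ is arbitrary. Reading ``example'' for ``proxy'' gives Vapnik's general setting of learning on the domain $\mathcal P$.

\section{Learning Unseen Requirements}
\label{sec:results}

\subsection{A simple bound by decoupling}

By the minimax theorem, it suffices to learn when the population is drawn from a known prior. The posterior distribution of the next proxy is then a \emph{proxy generator}, and the best learner optimizes against the synthetic population that this generator defines. The danger is that the synthetic population mixes requirements from incompatible intentions, so that no model does well on it.

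The conflict number lets us rule this out by looking at only $k$ synthetic proxies. If the synthetic population is hard to satisfy, so is a sample of that size. The next $k$ real proxies come from a single population, and on average they are no harder to satisfy than that population. The two samples have the same marginals and differ only in the dependence among their members. Conditioning on enough earlier proxies removes most of this dependence.

\begin{theorem}[Linear overhead]\label{thm:linear}
For all $n,k\geq1$,
\begin{equation}\label{eq:linear}
\kappa(k)-\frac nk\ \leq\ \err(n)\ \leq\ \kappa(k)+\frac12\sqrt{\frac{kb}{n}}.
\end{equation}
Consequently, for $0<\epsilon<1$,
\[
\epsilon\bigl(K(2\epsilon)-1\bigr)\ \leq\ n^*(\epsilon)\ \leq\
\left\lceil\frac{K(\epsilon/2)\,b}{\epsilon^2}\right\rceil.
\]
\end{theorem}

The proof is in Appendix~\ref{app:linear}. The lower bound is a form of the converse lemma of~\cite{ssss}, and the upper bound is an application of correlation rounding~\cite{montanari,brs,rt}. The upper bound serves as the first level of the argument that follows.

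\subsection{A multilevel argument with subpolynomial overhead}

When $n$ is much smaller than $b$, decoupling can fail completely. Each new proxy may exclude almost all of the remaining candidates, so that even two synthetic proxies almost never belong to a common population. We replace decoupling by two steps involving \emph{advice}: a hypothesis that is allowed to depend on future proxies, through a bounded amount of information.

The first step creates advice. Call a tuple of proxies a conflict if no model comes close to satisfying it. Call a sequence of conflicts a box if every choice of one proxy from each can be satisfied together with all the proxies seen so far. A box cannot be long, because a small sample from the union of a long box would look feasible although the union is not. Now take a box that cannot be extended, and suppose that it remains a box after a whole window of future proxies is added. The proxies compatible with this box include that window, and they contain no conflict. One model therefore does well on the window, and the box describes it. The useful point is that the part of this description proportional to $b$ does not grow with the window.

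The second step removes advice. Spread over a long window, the advice carries little information about any one proxy. It thus defines a learning problem with a much smaller effective value of $b$. We run a learner for this smaller problem on synthetic proxies. Its output is new advice, slightly less accurate and much shorter than the old. After a few repetitions, the advice is short enough to discard.

Together, the steps turn a learner that handles description length $\beta$ with $N$ proxies into one that handles description length $\beta N$ with moderately more proxies. After $j$ levels, the number of proxies is exponential in $j$, while the description length is exponential in $j^2$.

\begin{theorem}[Subpolynomial overhead]\label{thm:main}
Let $p\geq2$ be an integer, let $0<\epsilon<1$, and put $\eta=1/\lceil4(p!)^2/\epsilon\rceil$. For every $\mathcal H$, $\mathcal P$, and $L$,
\[
n^*(\epsilon)\ \leq\ \left(\frac{4p^2K(\eta)}{\eta^3}\right)^{2p}+4^p\,b^{2/(p-1)}.
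\]
\end{theorem}

Appendix~\ref{app:main} gives the proof. For each fixed $p$, the accuracy $\eta$ is proportional to $\epsilon$, and the first term is polynomial in $K(\eta)$ and $1/\epsilon$. The hypothesis class enters only through the conflict number.

\subsection{A matching obstruction}

One might expect the remaining term to be an artifact, or at least to be replaceable by a power of $\log b$. Neither is the case. At every fixed accuracy $\eta$, some positive power of $b$ is necessary.

\begin{theorem}[The overhead is necessary]\label{thm:lower}
There is a universal constant $C$ such that, for all integers $p,d\geq2$, there is a problem with the squared-violation loss for which
\[
\log d\leq b\leq4^p\,d^{\,2^{p-1}-1}
\]
and, for all $k,n\geq1$,
\[
\kappa(k)\leq\frac1{3p}+C\,\frac{\sqrt{\log(k+1)}}{k^{1/3}},
\qquad
\err(n)\geq\frac13\left(1-\frac nd\right).
\]
The lower bound holds already for populations with $R^*(\mathcal T)=0$.
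\end{theorem}

In the construction, given in Appendix~\ref{app:lower}, an intention is a polynomial in $d$ noncommuting variables. It determines $d$ requirements, and any $d-1$ of them leave the last one undecided. A model can reconcile more requirements by ignoring the upper half of the degrees, at a cost of $1/(3p)$ for each halving. A product of nonzero polynomials vanishes under truncation only if one factor lies entirely in the upper half. As a result, a single halving repairs all conflicts that a small sample overlooks. Satisfying an undecided requirement costs $p$ times as much.

For $p=2$, the theorem gives $\kappa(k)\leq1/5$ at a constant $k$, while $\err(n)\geq1/4$ for $n\leq b/64$. Thus, $b$ cannot be replaced by $o(b)$ in Equation~\ref{eq:linear}. Letting $p$ grow gives the following description of the overhead.

\begin{corollary}[Characterization]\label{cor:characterization}
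Consider a sequence of problems, indexed by $i$, with $b_i\to\infty$.
\begin{enumerate}
\item We have $n_i^*(\epsilon)=b_i^{o(1)}$ for every $\epsilon>0$ if and only if $K_i(\epsilon)=b_i^{o(1)}$ for every $\epsilon>0$. The same equivalence holds with $b_i^{O(1)}$ on both sides.
\item For every function $f(b)=b^{o(1)}$, there is such a sequence with $\sup_iK_i(\epsilon)<\infty$ for every $\epsilon>0$ and with $n_i^*(1/6)\geq f(b_i)$ for every $i$.
\end{enumerate}
\end{corollary}

\subsection{Finite example budgets}
\label{sec:examples}

In the protocol of~\cite{aligned}, the learner sees the loss and threshold of a proxy, but only samples from its example distribution. This restriction costs a margin and no additional proxies. For real $\gamma$, write
\[
R_\gamma(h;\mathcal T)=\E_{t\sim\mathcal T}L(r_t(h)-\gamma,\tau_t).
\]

\begin{theorem}[Learning from examples]\label{thm:examples}
Assume that inner losses lie in $[0,1]$ and that $L$ is nondecreasing in its first argument. For $\gamma,\delta\in(0,1)$, there is a learner that uses $n$ proxies and $\lceil2\gamma^{-2}(b+\log(1/\delta))\rceil$ examples from each, and whose output $\widehat h$ satisfies, for every population $\mathcal T$,
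\[
\E R_\gamma(\widehat h;\mathcal T)\leq\inf_{h\in\mathcal H}R_{-\gamma}(h;\mathcal T)+\err(n)+3\delta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:examples}. For the pass/fail loss, the infimum is zero under the margin realizability assumption of~\cite{aligned}. The left side is then the probability that a single learned model violates an unseen requirement by more than $\gamma$.

\section{Related Work}

\paragraph{Generalization across requirements.}
The framework and the question are due to Shalev-Shwartz and Shashua~\cite{aligned}. The closest earlier answer is the domain shattering dimension of Dwork, Hu, and Shao~\cite{dhs}, which controls the number of sampled domains under realizability with a margin. Their lower bound is proved for an enlarged family of domains, and they observe that a fixed family can have large dimension and require no domains at all. Our upper and lower bounds hold for the same fixed family. Guarantees for sampled constraints are also known under convexity in finite dimension~\cite{scenario} and under bounds on Rademacher complexity~\cite{everywhere}.

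\paragraph{The general setting of learning.}
Vapnik~\cite{vapnik} characterized a strict form of consistency of empirical risk minimization by one-sided uniform convergence. Shalev-Shwartz et al.~\cite{ssss} showed that learning is possible without uniform convergence and characterized it by the existence of a stable learning rule that asymptotically minimizes the empirical risk. They also proved that learnability forces the minimal empirical risk to converge to the optimal risk. Theorems~\ref{thm:main} and~\ref{thm:lower} determine how far this implication can be reversed. On infinite domains, learnability can be independent of the axioms of set theory~\cite{undecidable,asilis}. Feldman~\cite{feldman} characterized the statistical query complexity of general problems up to a factor linear in a relative-entropy radius, the counterpart of our $b$.

\paragraph{Conditioning and counting.}
Removing dependence by conditioning is known as pinning or correlation rounding~\cite{montanari,brs,rt}; Blanc and Valiant~\cite{blanc} use it to compare statistical adversaries. Measuring the dependence of a hypothesis on a sample by mutual information is standard~\cite{xu}. Our boxes are approximate versions of the configurations in the colorful Helly theorem~\cite{barany} and of Natarajan's shattered sets~\cite{natarajan}. Using the number of shattered sets as a potential goes back to Pajor~\cite{pajor} and to Alon, Hanneke, Holzman, and Moran~\cite{ahhm}. Lemma~\ref{lem:window} is a weighted, information-theoretic variant of this idea. Rudelson and Vershynin~\cite{rv} trade a finer scale for a smaller power of a logarithm in their bounds on covering numbers, by a different method.

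\paragraph{Algebraic obstructions to learning.}
Daniely and Shalev-Shwartz~\cite{ds} introduced the hard instances in which every coordinate remains undecided given the others. Brukhim et al.~\cite{brukhim} obtained such instances with Natarajan dimension one from the square-free coset complexes of Januszkiewicz and \'Swi\k{a}tkowski~\cite{js}. We take the use of cosets from these works. Our graphs have many induced squares, each of which acquires a diagonal one level later. This relaxation allows explicit groups, built from truncations of the Magnus algebra~\cite{magnus}, in which $b$ is polynomial in $d$. The bound on their feasibility gap uses the fingerprint method of Kleitman and Winston~\cite{kw}.

\section{Discussion and Open Problems}

The number of requirements needed to learn an intention is governed by the number needed to find out how well it can be satisfied. This holds for every model class and every finite family of requirements. The overhead is subpolynomial in the description length of a requirement, and no better general statement about that dependence is true. Several gaps remain.

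\paragraph{Sharper exponents.}
Suppose that the conflict number is measured at accuracy $\epsilon/\rho$. Our results place the best exponent of $b$ between $2^{-O(\rho)}$ and $O(\log\log\rho/\log\rho)$. We do not know its true rate of decay. We also do not know whether Theorem~\ref{thm:main} can be made nearly linear in the conflict number, as Theorem~\ref{thm:linear} is.

\paragraph{Proxy generators.}
Suppose that a known generator $\mathcal G$ satisfies $\KL(\mathcal T\Vert\mathcal G)\leq\beta$ for the populations of interest. By Lemma~\ref{lem:minimax}, the upper bounds of Theorems~\ref{thm:linear} and~\ref{thm:main} hold for these populations with $\beta$ in place of $b$. A generator is therefore useful even if it only rarely proposes an intended requirement. Whether the population itself captures what we want remains outside the theory.

\paragraph{Efficient learning.}
Our learners are obtained from the minimax theorem and use full knowledge of $\mathcal P$ and $\mathcal H$. We do not claim that SGD or proxy-boosting attains these bounds. The proofs suggest fitting a generator to the real proxies and training the model on synthetic ones. It is open when a practical generator can play the role of the posterior.

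\appendix

\section{Analysis of Decoupling}
\label{app:linear}

We identify $h$ with the vector $c(h,\cdot)\in[0,1]^{\mathcal P}$ and replace $\mathcal H$ by its closure. This changes none of $R^*$, $\kappa$, and $\err$, and ensures that minimizers exist. We fix one minimizer for each population. The function $R^*$ is concave and $1$-Lipschitz in total variation. All random variables in Appendices~\ref{app:linear} and~\ref{app:main} have finite range. We write $H$ for entropy and $I$ for mutual information, and we use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\nu f\leq\KL(\nu\Vert\mu)+\log\E_\mu e^f.
\end{equation}

A \emph{prior} is a pair $(V,Q)$ of random variables, where $Q$ is a population and $V$ is side information. Given $(V,Q)$, let $t_1,t_2,\ldots$ be independent draws from $Q$, and put
\[
\bar Q_j=\E[Q\mid V,t_1,\ldots,t_j]=\Law(t_{j+1}\mid V,t_1,\ldots,t_j).
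\]
The \emph{radius} of the prior is $I(t_1;Q\mid V)=\E\KL(Q\Vert\bar Q_0)$. Define
\[
\Phi(n,\beta)=\sup\bigl\{\E R^*(\bar Q_n)-\E R^*(Q):\ (V,Q)\text{ has radius at most }\beta\bigr\}.
\]
By concavity, further conditioning can only decrease the expected optimal risk of a conditional law. In particular, $\E R^*(\bar Q_j)$ is nonincreasing in $j$. Thus, $\Phi$ is nonincreasing in $n$, and it is clearly nondecreasing in $\beta$.

\begin{lemma}[Reduction to priors]\label{lem:minimax}
For any distribution $\mathcal G$ on $\mathcal P$, the minimax excess risk over the populations with $\KL(\mathcal T\Vert\mathcal G)\leq\beta$ is at most $\Phi(n,\beta)$. In particular, $\err(n)\leq\Phi(n,b)$.
\end{lemma}
\begin{proof}
The expected excess risk of any learner is $(n+2)$-Lipschitz in $\mathcal T$. At an arbitrarily small cost, we may therefore restrict the populations and the hypotheses to finite nets. The resulting game is finite, so its value is the largest Bayes excess risk of a random population $Q$. The Bayes learner minimizes $R(\cdot;\bar Q_n)$ and has excess risk $\E R^*(\bar Q_n)-\E R^*(Q)$. With $V$ constant, the radius is $\E\KL(Q\Vert\E Q)\leq\E\KL(Q\Vert\mathcal G)\leq\beta$. For the last claim, take $\mathcal G$ uniform.
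\end{proof}

\begin{lemma}[Decoupling]\label{lem:decoupling}
For all $n,k\geq1$ and $\beta\geq0$, we have $\Phi(n,\beta)\leq\kappa(k)+\frac12\sqrt{k\beta/n}$.
\end{lemma}
\begin{proof}
Fix a prior of radius at most $\beta$, and put
\[
u_j=H(t_{j+1}\mid V,t_1,\ldots,t_j)-H(t_1\mid V,Q)\in[0,\beta].
\]
Let $P_j$ be the law of $(t_{j+1},\ldots,t_{j+k})$ given $(V,t_1,\ldots,t_j)$. Each of its marginals is $\bar Q_j$, so the chain rule gives
\[
\E\KL(P_j\Vert\bar Q_j^{\,k})=\sum_{i=0}^{k-1}(u_j-u_{j+i}).
\]
For each $i$, the sum of $u_j-u_{j+i}$ over $0\leq j<n$ telescopes to at most $i\beta$. Hence, some $j<n$ satisfies $\E\KL(P_j\Vert\bar Q_j^{\,k})\leq k^2\beta/(2n)$.

Let $f$ map a $k$-tuple to the optimal risk of its empirical distribution. Changing one entry changes $f$ by at most $1/k$. Under a product measure, the bounded-differences inequality therefore gives $\log\E e^{\lambda(\E f-f)}\leq\lambda^2/(8k)$. Applying Equation~\ref{eq:dv} and optimizing over $\lambda>0$,
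\[
R^*(\bar Q_j)-\kappa(k)\leq\E_{\bar Q_j^{\,k}}f
\leq\E_{P_j}f+\sqrt{\frac{\KL(P_j\Vert\bar Q_j^{\,k})}{2k}}.
\]
Take expectations. The first term on the right contributes at most $\E R^*(Q)$, as we see by evaluating the minimizer for $Q$ on the tuple. By Jensen's inequality, the second contributes at most $\frac12\sqrt{k\beta/n}$. Finally, $\E R^*(\bar Q_n)\leq\E R^*(\bar Q_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The upper bound in Equation~\ref{eq:linear} follows from the two lemmas. For the lower bound, fix $\mathcal T$ and a learner with worst-case excess risk $\xi$. Draw $k$ proxies from $\mathcal T$, and run the learner on $n$ draws from their empirical distribution $\mathcal T_k$. Its output $h$ satisfies $\E R(h;\mathcal T_k)\leq\E R^*(\mathcal T_k)+\xi$. Given the selected indices, at least $k-n$ of the proxies are independent of $h$. Therefore,
\[
\E R(h;\mathcal T_k)\geq(1-n/k)R^*(\mathcal T)\geq R^*(\mathcal T)-n/k,
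\]
and $\kappa(k)\leq\xi+n/k$. The bounds on $n^*(\epsilon)$ follow by taking $k=\lceil n^*(\epsilon)/\epsilon\rceil$ and $k=K(\epsilon/2)$, respectively.
\end{proof}

\section{Analysis of the Multilevel Argument}
\label{app:main}

Throughout this appendix, $1/\eta$ is a positive integer, $K=K(\eta)$, and $J=K/\eta^2$.

\paragraph{Creating advice.}
Divide the sample into consecutive windows of length $M$. One of the first $J$ windows has a good hypothesis with a short description.

\begin{lemma}[Advice for one window]\label{lem:window}
Let $(V,Q)$ have radius at most $\beta$, and let $M\geq K$. There are an integer $0\leq j<J$ and a random hypothesis $g$ with the following properties, where $V'=(V,t_1,\ldots,t_{jM})$ and $W=(t_{jM+1},\ldots,t_{jM+M})$:
\begin{enumerate}
\item the entries of $W$ are exchangeable given $(V',g)$;
\item $\E c(g,t_{jM+1})\leq\E R^*(Q)+7\eta$;
\item $I(g;W\mid V')\leq K\beta+2KM/\eta^3$.
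\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Labels.} Let $h_Q$ be the minimizer for $Q$. Let $a_i$ be $c(h_Q,t_i)$ rounded up to a multiple of $\eta$, and put $y_i=(t_i,a_i)$. These labeled proxies lie in $\mathcal Y=\mathcal P\times\{0,\eta,\ldots,1\}$ and are i.i.d.\ given $(V,Q)$. With $\lambda=\log(1+1/\eta)\leq1/\eta$,
\begin{equation}\label{eq:labels}
\E a_i\leq\E R^*(Q)+\eta,\qquad I(y_i;Q\mid V)\leq\beta+\lambda.
\end{equation}
A collection of labeled proxies is \emph{satisfiable} if some $h$ has $c(h,t)\leq a$ for every member $(t,a)$. For a distribution $\nu$ on $\mathcal Y$, define its deficit by
\[
\phi(\nu)=\min_{h\in\mathcal H}\E_{(t,a)\sim\nu}[c(h,t)-a]\leq1.
\]
The deficit of a tuple is that of its empirical distribution. The function $\phi$ is concave, and it differs from the optimal risk of the proxy marginal by a linear function. Since $\kappa(K)\leq\eta$,
\begin{equation}\label{eq:deficit}
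\phi(\nu)\leq\E_{B\sim\nu^K}\phi(B)+\eta.
\end{equation}

\emph{Boxes are short.} A \emph{conflict} is a tuple $B\in\mathcal Y^K$ with $\phi(B)>2\eta$. Let $U$ be a sequence of labeled proxies. A \emph{box over $U$} is a sequence $\sigma=(B_1,\ldots,B_u)$ of conflicts, possibly empty, such that $U$ together with any choice of one entry from each $B_i$ is satisfiable.

We claim that $u<K/\eta$. Suppose otherwise, and let $\nu$ choose a uniform $i\leq u$ and then a uniform entry of $B_i$. Concavity gives $\phi(\nu)>2\eta$. Now draw $K$ times from $\nu$, and discard each draw whose index $i$ has appeared before. The remaining draws are satisfiable. The expected number of discarded draws is at most $K^2/u$, and each adds at most $1/K$ to the deficit. Equation~\ref{eq:deficit} gives $\phi(\nu)\leq K/u+\eta\leq2\eta$, a contradiction.

\emph{A potential.} Let $\mu=\Law(y_1\mid V)$, and define
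\[
\theta=\frac{K(\beta+\lambda)+1}{\eta},\qquad
w(\sigma)=\prod_{i=1}^u e^\theta\mu^K(B_i),\qquad
Z(U)=\sum_{\sigma\text{ a box over }U}w(\sigma).
\]
Put $U_j=(y_1,\ldots,y_{jM})$. This sequence is satisfied by $h_Q$, so the empty box contributes one to $Z(U_j)$. Boxes of length $u$ contribute at most $e^{\theta u}$ in total. Since $e^\theta\geq2$,
\[
1\leq Z(U_j)\leq e^{\theta K/\eta}.
\]
Every box over $U_{j+1}$ is a box over $U_j$. By telescoping, there is a fixed $j<J$ with
\begin{equation}\label{eq:drop}
\Delta:=\E\log\frac{Z(U_j)}{Z(U_{j+1})}\leq\frac{\theta K}{\eta J}=\eta\theta.
\end{equation}
Write $U=U_j$. Let $Y$ be the next $M$ labeled proxies, and let $y$ be the first entry of $Y$.

\emph{The advice.} Given $(V,Q,U,Y)$, draw a box $\sigma$ over $(U,Y)$ with probability $w(\sigma)/Z(U,Y)$. The relative entropy of this law with respect to the law $w(\sigma)/Z(U)$ on boxes over $U$ is $\log(Z(U)/Z(U,Y))$. The latter law depends only on $(V,U)$, so
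\begin{equation}\label{eq:box-information}
I(\sigma;Q,Y\mid V,U)\leq\Delta.
\end{equation}
Let $\nu=\Law(y\mid V,U,\sigma)$, and let $g$ be the minimizer for the proxy marginal of $\nu$.

The joint law of all these variables is invariant under permutations of $Y$, which proves the first property. The hypothesis $g$ is a function of $V'$, the $jM$ labels in $U$, and $\sigma$. Equations~\ref{eq:drop} and~\ref{eq:box-information} therefore give the third property:
\[
I(g;W\mid V')\leq jM\lambda+K(\beta+\lambda)+1
\leq K\beta+JM\lambda+1\leq K\beta+2KM/\eta^3.
\]

\emph{Accuracy.} Let $\mathcal B$ be the set of conflicts $B$ for which $(\sigma,B)$ is a box over $U$. For every $y'$ in the support of $\nu$, the sequence $\sigma$ is a box over $(U,y')$. Thus, every conflict whose entries lie in this support belongs to $\mathcal B$. By Equation~\ref{eq:deficit},
\begin{equation}\label{eq:nu-deficit}
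\phi(\nu)\leq3\eta+\nu^K(\mathcal B).
\end{equation}
Equation~\ref{eq:dv}, applied to $\theta\mathbf 1_{\mathcal B}$, gives
\begin{equation}\label{eq:conflict-mass}
\theta\,\nu^K(\mathcal B)\leq K\,\KL(\nu\Vert\mu)+\log\bigl(1+e^\theta\mu^K(\mathcal B)\bigr).
\end{equation}
We bound the expectations of the two terms on the right.

Given $(V,Q,U)$, the entries of $Y$ are independent, so the sum of their mutual informations with $\sigma$ is at most $I(Y;\sigma\mid V,Q,U)\leq\Delta$. By symmetry, each is at most $\Delta/M$. Also, $y$ is independent of $U$ given $(V,Q)$. Hence,
\[
\E\KL(\nu\Vert\mu)=I(y;U,\sigma\mid V)
\leq I(y;Q\mid V)+I(y;\sigma\mid V,Q,U)
\leq\beta+\lambda+\Delta/M.
\]
For the second term, $w(\sigma)e^\theta\mu^K(\mathcal B)$ is the total weight of the boxes over $U$ obtained by appending one conflict to $\sigma$. Different choices of $\sigma$ give disjoint sets of boxes. Therefore,
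\[
\E\bigl[1+e^\theta\mu^K(\mathcal B)\mid V,U,Y\bigr]
\leq1+\frac{Z(U)}{Z(U,Y)}\leq\frac{2Z(U)}{Z(U,Y)}.
\]
By Jensen's inequality, the second term has expectation at most $\log2+\Delta$. Since $M\geq K$, Equation~\ref{eq:conflict-mass} yields
\[
\theta\,\E\nu^K(\mathcal B)\leq K(\beta+\lambda)+\log2+2\Delta\leq3\eta\theta.
\]
Equation~\ref{eq:nu-deficit} now gives $\E\phi(\nu)\leq6\eta$. Finally, $\E c(g,t_{jM+1})=\E\phi(\nu)+\E a_{jM+1}$, and Equation~\ref{eq:labels} proves the second property.
\end{proof}

\paragraph{Removing advice.}
The next lemma uses a learner for a small radius to shorten advice repeatedly. The proxies in its statement need only form a finite exchangeable sequence.

\begin{lemma}[Advice removal]\label{lem:removal}
Let $q\geq0$ and $M_0\geq N\geq1$ be integers, and put $M=(q+1)M_0$. Let $t_1,\ldots,t_M$ be exchangeable given $(V,g)$, where $g$ is a random hypothesis with $I(g;t_1,\ldots,t_M\mid V)\leq\beta M_0$. Then
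\[
\E R^*\bigl(\Law(t_M\mid V,t_1,\ldots,t_{M-1})\bigr)
\leq\E c(g,t_M)+q\,\Phi(N,\beta)+\sqrt{\beta(N/M_0)^q}.
\]
\end{lemma}
\begin{proof}
By the chain rule, some $i\leq M_0$ satisfies $I(g;t_i\mid V_1)\leq\beta$, where $V_1=(V,t_1,\ldots,t_{i-1})$. By exchangeability, $I(g;t_M\mid V_1)\leq\beta$ as well. Put $Q=\Law(t_M\mid V_1,g)$. Then $(V_1,Q)$ is a prior of radius $I(g;t_M\mid V_1)\leq\beta$, and
\[
\E R^*(Q)\leq\E R(g;Q)=\E c(g,t_M).
\]

We use induction on $q$. If $q=0$, Pinsker's inequality gives
\[
\E R^*(\Law(t_M\mid V_1))\leq\E R^*(Q)+\sqrt{\beta/2}.
\]
Conditioning also on $t_i,\ldots,t_{M-1}$ can only decrease the left side, so the claim holds.

Suppose that $q\geq1$. Given $(V_1,g)$, draw a synthetic sample $S\sim Q^N$ independently of $t_i,\ldots,t_M$. Then
\[
\Law(t_M\mid V_1,S)=\E[Q\mid V_1,S].
\]
Let $g'$ be the minimizer for this population. The definition of $\Phi$ gives
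\begin{equation}\label{eq:new-advice}
\E c(g',t_M)=\E R^*(\E[Q\mid V_1,S])\leq\E c(g,t_M)+\Phi(N,\beta).
\end{equation}
By data processing, and because the entries of $S$ are independent given $(V_1,g)$,
\[
I(g';t_i,\ldots,t_M\mid V_1)\leq I(S;g\mid V_1)\leq N\beta.
\]
Put $V_2=(V,t_1,\ldots,t_{M_0})$ and $\beta'=\beta N/M_0\leq\beta$. The last $qM_0$ proxies are exchangeable given $(V_2,g')$, and the chain rule gives
\[
I(g';t_{M_0+1},\ldots,t_M\mid V_2)\leq N\beta=\beta'M_0.
\]
Apply the induction hypothesis to these proxies, with $(V_2,g',\beta',q-1)$ in place of $(V,g,\beta,q)$. Equation~\ref{eq:new-advice} and $\Phi(N,\beta')\leq\Phi(N,\beta)$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A\geq4p^2K/\eta^3$ be an integer. We prove by induction that
\begin{equation}\label{eq:levels}
\Phi\bigl(A^{2l},A^{l^2-l+1}\bigr)\leq4(l!)^2\eta,\qquad l=1,\ldots,p.
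\end{equation}
For $l=1$, Lemma~\ref{lem:decoupling} gives $\Phi(A^2,A)\leq\eta+\frac12\sqrt{K/A}\leq2\eta$.

\emph{The next level.} Assume Equation~\ref{eq:levels} for some $l<p$, and set
\[
N=A^{2l},\quad\beta=A^{l^2-l+1},\quad q=l^2-l+2,\quad M_0=AN,\quad M=(q+1)M_0.
\]
Then $q+1\leq p^2$, $\beta\geq A$, and $M\geq K$. Consider a prior $(V,Q)$ of radius at most $\beta N=A^{(l+1)^2-(l+1)+1}$. Lemma~\ref{lem:window} supplies a window $W$ and advice $g$ with
\[
I(g;W\mid V')\leq K\beta N+\frac{2p^2KM_0}{\eta^3}
\leq\frac{\beta M_0}2+\frac{AM_0}2\leq\beta M_0.
\]
Apply Lemma~\ref{lem:removal} to this window, with side information $V'$. Its last term is $\sqrt{\beta A^{-q}}=A^{-1/2}\leq\eta$. The window ends by time $JM\leq A^2N$. Therefore,
\[
\E R^*(\bar Q_{A^2N})-\E R^*(Q)\leq7\eta+4q(l!)^2\eta+\eta\leq4((l+1)!)^2\eta,
\]
where we used $(l+1)^2-q=3l-1\geq2$. This proves Equation~\ref{eq:levels} for $l+1$.

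\emph{The proxy budget.} Take
\[
A=\max\Bigl\{4p^2K/\eta^3,\ \bigl\lceil b^{1/(p^2-p+1)}\bigr\rceil\Bigr\}.
\]
Lemma~\ref{lem:minimax} and Equation~\ref{eq:levels} give $\err(A^{2p})\leq4(p!)^2\eta\leq\epsilon$. If the first term attains the maximum, $A^{2p}$ is the first term in the theorem. Otherwise, $b>1$ and
\[
A^{2p}\leq4^pb^{2p/(p^2-p+1)}\leq4^pb^{2/(p-1)}.\qedhere
\]
\end{proof}

\section{Lower Bounds for Learning}
\label{app:lower}

\paragraph{The groups.}
For $D\geq1$, let $\Gamma_D$ be the set of polynomials over $\mathbb F_2$ in noncommuting variables $X_1,\ldots,X_d$ that have constant term one and degree at most $D$. Multiply polynomials and discard all terms of degree greater than $D$. This makes $\Gamma_D$ a finite group, with $(1+f)^{-1}=1+f+\cdots+f^D$. We identify monomials with words in the letters $1,\ldots,d$. A word \emph{occurs} in a polynomial if its coefficient is nonzero.

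Let $H_a$ be the subgroup of polynomials that do not involve $X_a$. A \emph{coset of type $a$} is a left coset $xH_a$. Truncation to a smaller degree is a homomorphism, and it maps each coset of type $a$ onto a coset of type $a$.

\begin{lemma}[Every square acquires a diagonal]\label{lem:square}
Let $C_1,C_2,C_3,C_4$ be cosets in $\Gamma_{2D}$, of any types, such that cyclically consecutive ones intersect. After truncation to $\Gamma_D$, either $C_1$ intersects $C_3$ or $C_2$ intersects $C_4$.
\end{lemma}
\begin{proof}
Say that a word has the pattern $a\preceq a'$ if it has the letter $a$ at some position and the letter $a'$ at the same or a later position. The absence of this pattern is preserved when we prepend a word without $a$ and append a word without $a'$.

For cosets $C=xH_a$ and $C'=x'H_{a'}$ in $\Gamma_D$, write $C\to C'$ if a word with the pattern $a\preceq a'$ occurs in $x^{-1}x'$. Changing the representatives multiplies $x^{-1}x'$ by an element of $H_a$ on the left and an element of $H_{a'}$ on the right. By the preceding observation, the relation does not depend on the representatives.

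\emph{Disjoint cosets are joined by an arrow.} Let $\rho$ and $\rho'$ be the homomorphisms that set $X_a$ and $X_{a'}$ to zero, respectively. They commute and are idempotent. By changing representatives, we may replace $z=x^{-1}x'$ by
\[
\tilde z=\rho(\rho'(z))\,\rho(z)^{-1}\;z\;\rho'(z)^{-1}.
\]
Direct substitution gives $\rho(\tilde z)=\rho'(\tilde z)=1$. Thus, every nonempty word occurring in $\tilde z$ contains both $a$ and $a'$. If $C$ and $C'$ are disjoint, then $\tilde z\neq1$. A shortest nonempty word occurring in $\tilde z$ also occurs in $\tilde z^{-1}$, and it has the pattern $a\preceq a'$ or $a'\preceq a$. Hence, $C\to C'$ or $C'\to C$.

\emph{Two arrows cannot cross.} Suppose that both diagonals are disjoint after truncation. Exchanging $C_1$ with $C_3$, or $C_2$ with $C_4$, preserves the hypothesis. We may therefore assume that the truncations satisfy $C_4\to C_2$ and $C_1\to C_3$. Let $a_i$ be the type of $C_i$. We have $a_1\neq a_2$, since otherwise $C_1=C_2$ would intersect $C_3$.

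Choose $x_{ij}\in C_i\cap C_j$ for consecutive $i,j$, and put
\[
f=x_{41}^{-1}x_{12}\in H_{a_1},\qquad g=x_{12}^{-1}x_{23}\in H_{a_2}.
\]
Since $x_{41}\in C_4$ and $x_{12}\in C_2$, a word of length at most $D$ with the pattern $a_4\preceq a_2$ occurs in $f$. Cut it after its last $a_2$, and write it as $PP'$. Then $P$ ends with $a_2$ and contains $a_4$, while $P'$ avoids $a_1$ and $a_2$. Likewise, since $x_{12}\in C_1$ and $x_{23}\in C_3$, a word $S'S$ of length at most $D$ occurs in $g$, where $S$ begins with $a_1$ and contains $a_3$, while $S'$ avoids $a_1$ and $a_2$. Keeping $P$ and $S$ fixed, choose $P'$ and $S'$ as short as possible.

Consider a factorization of $PP'S'S$ into a word occurring in $f$ and a word occurring in $g$. The first factor has no $a_1$ and the second has no $a_2$, so the cut lies between the end of $P$ and the start of $S$. By minimality, it lies exactly between $P'$ and $S'$. The word has length at most $2D$ and exactly one such factorization, so it occurs in $fg$. It has the pattern $a_4\preceq a_3$. However,
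\[
fg=(x_{41}^{-1}x_{34})(x_{34}^{-1}x_{23})\in H_{a_4}H_{a_3},
\]
and no word with that pattern occurs in such a product.
\end{proof}

\paragraph{The learning problem.}
Put $D=2^{p-1}$, and let $\mathcal P$ index all cosets of all $d$ types in $\Gamma_D$. The index of $H_a$ is $2^u$, where $u\leq D^2d^{D-1}$ is the number of words of length at most $D$ containing $a$. Thus,
\[
\log d\leq b\leq\log d+D^2d^{D-1}\leq4^pd^{D-1}.
\]
For $0\leq i<p$, let $G_i$ be the graph on $\mathcal P$ in which two cosets are adjacent if their truncations to degree $D/2^i$ intersect. Every vertex is adjacent to itself. Let $G_p$ be the complete graph, also with loops. Then $G_0\subseteq\cdots\subseteq G_p$, and for $i<p$,
\begin{equation}\label{eq:lens}
\parbox{0.8\textwidth}{if $u$ and $v$ are not adjacent in $G_{i+1}$, then their common neighbors in $G_i$ form a clique of $G_{i+1}$.}
\end{equation}
This is Lemma~\ref{lem:square} when $i<p-1$, and it is vacuous when $i=p-1$.

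A hypothesis is a pair $h=(i,\mathcal C)$, where $0\leq i\leq p$ and $\mathcal C$ is a possibly empty clique of $G_i$. Its loss on $v\in\mathcal P$ is
\[
c(h,v)=\frac i{3p}+\frac23\,\mathbf 1[v\notin\mathcal C].
\]
This is the squared violation of a proxy with deterministic inner loss $\sqrt{c(h,v)}$ and threshold zero.

\begin{proof}[Proof of the bound on $\err$ in Theorem~\ref{thm:lower}]
Draw $x$ uniformly from $\Gamma_D$, and let $\mathcal T$ be uniform on $xH_1,\ldots,xH_d$. These cosets share the element $x$, so they form a clique of $G_0$ and $R^*(\mathcal T)=0$.

Condition on the types of the $n$ training proxies and on the type $a$ of a test proxy. With probability at least $1-n/d$, the type $a$ is absent from training. In this case, the bijection $x\mapsto x(1+X_a)$ leaves the training proxies unchanged, because $1+X_a\in H_{a'}$ for every $a'\neq a$. It replaces the test proxy $v=xH_a$ by $v'=x(1+X_a)H_a$.

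The coefficient of $X_a$ is constant on each coset of type $a$, and it differs between $v$ and $v'$. These vertices are therefore nonadjacent in $G_{p-1}$. A hypothesis at level $i<p$ omits at least one of them, and a hypothesis at level $p$ pays at least $1/3$ on each. In both cases, $c(h,v)+c(h,v')\geq2/3$. Since the bijection preserves the law of $x$, the conditional expected test loss of every learner is at least $1/3$.
\end{proof}

\begin{proof}[Proof of the bound on $\kappa$ in Theorem~\ref{thm:lower}]
Fix any population $\mathcal T$, and put $s=\lceil k^{1/3}\rceil$. Let $N_i(F)$ be the set of common neighbors of $F\subseteq\mathcal P$ in $G_i$, with $N_i(\emptyset)=\mathcal P$. Define
\[
S_i(F)=\bigl\{v\in N_i(F):\ \mathcal T\bigl(N_i(F)\setminus N_i(\{v\})\bigr)\leq1/s\bigr\}.
\]

\emph{These sets contain all cliques.} Let $\mathcal C$ be a clique of $G_i$. Starting from $F=\emptyset$, repeatedly add to $F$ a vertex of $\mathcal C\setminus S_i(F)$. Since $\mathcal C\subseteq N_i(F)$ throughout, each step decreases $\mathcal T(N_i(F))$ by more than $1/s$. The process ends with $F\subseteq\mathcal C\subseteq S_i(F)$ and $|F|\leq s$.

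\emph{These sets are nearly feasible.} We claim that, for all $i$ and $F$,
\begin{equation}\label{eq:container}
R^*(\mathcal T)\leq\frac{i+1}{3p}+\frac23\Bigl(1-\mathcal T(S_i(F))+\frac2s\Bigr).
\end{equation}
For $i=p$, use the hypothesis $(p,\mathcal P)$. Let $i<p$. If $S_i(F)$ is a clique of $G_{i+1}$, use $(i+1,S_i(F))$. Otherwise, it contains vertices $u,v$ that are not adjacent in $G_{i+1}$. By Equation~\ref{eq:lens}, $N_i(\{u,v\})$ is a clique of $G_{i+1}$. By the definition of $S_i(F)$, this clique contains all of $N_i(F)\supseteq S_i(F)$ except for mass at most $2/s$. This proves the claim.

\emph{Comparison with the sample.} Take a minimizer for $\mathcal T_k$, and remove all unsampled vertices from its clique. Round its level up to the set $\Lambda=\{\lfloor pj/s\rfloor:0\leq j\leq s\}$. This raises the level by at most $p/s$ and the loss by at most $1/(3s)$. Hence, for some $i\in\Lambda$ and some set $F$ of at most $s$ sampled vertices,
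\[
R^*(\mathcal T_k)\geq\frac i{3p}+\frac23\bigl(1-\mathcal T_k(S_i(F))\bigr)-\frac1{3s}.
\]
Together with Equation~\ref{eq:container}, this gives
\[
R^*(\mathcal T)-R^*(\mathcal T_k)\leq\frac1{3p}+\frac2s
+\frac23\max_{i,F}\bigl(\mathcal T_k(S_i(F))-\mathcal T(S_i(F))\bigr).
\]
There are at most $(k+1)^{s+1}$ choices of $i\in\Lambda$ and of the sample indices that define $F$. Fix one choice. The indexed points contribute at most $s/k$ to the difference. Given these points, the remaining points are independent draws from $\mathcal T$, so their contribution $\xi$ satisfies $\E e^{\lambda\xi}\leq e^{\lambda^2/(8k)}$ by Hoeffding's lemma. The sub-Gaussian maximal inequality yields
\[
\kappa(k)\leq\frac1{3p}+\frac2s+\frac sk+\sqrt{\frac{(s+1)\log(k+1)}{2k}}.
\]
Substituting $s=\lceil k^{1/3}\rceil$ proves the bound, with a constant independent of $p$ and $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:characterization}]
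Theorem~\ref{thm:linear} gives the equivalence for $b_i^{O(1)}$, and shows that subpolynomial proxy complexity implies subpolynomial conflict numbers. Conversely, if all conflict numbers are subpolynomial, Theorem~\ref{thm:main} gives $\limsup_i\log n_i^*(\epsilon)/\log b_i\leq2/(p-1)$ for every $p$.

For the second claim, take one problem from Theorem~\ref{thm:lower} for each $p\geq2$. For fixed $p$, the value of $b$ tends to infinity with $d$ and is at most polynomial in $d$. We may therefore choose $d$ so that $b\geq p$ and $d/2\geq f(b)$. Then $n^*(1/6)\geq d/2\geq f(b)$. For each $\epsilon>0$, the bound on $\kappa$ gives a common bound on $K(\epsilon)$ for all $p\geq1/\epsilon$. The finitely many other problems have finite conflict numbers, since their proxy families are finite.
\end{proof}

\section{Analysis of the Example Budget}
\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
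Let $s$ be the stated number of examples per proxy. For a sampled proxy $t$, let $\widehat t$ maximize the likelihood of its examples among the members of $\mathcal P$ with the same loss and threshold. If $\mathcal D_{t'}$ is at total variation distance greater than $\gamma$ from $\mathcal D_t$, their Hellinger affinity is at most $\sqrt{1-\gamma^2}$. By Markov's inequality for the square root of the likelihood ratio, $t'$ is chosen with probability at most $e^{-s\gamma^2/2}$. A union bound over $\mathcal P$ shows that, with probability at least $1-\delta$,
\[
|r_{\widehat t}(h)-r_t(h)|\leq\gamma\qquad\text{for all }h\in\mathcal H.
\]
Let $\widehat{\mathcal T}$ be the law of $\widehat t$. Monotonicity of $L$ gives, for every $h$,
\[
R_\gamma(h;\mathcal T)-\delta\leq R(h;\widehat{\mathcal T})\leq R_{-\gamma}(h;\mathcal T)+\delta.
\]
The $n$ estimated proxies are independent draws from the population $\widehat{\mathcal T}$ on $\mathcal P$. Apply to them a learner with worst-case excess risk at most $\err(n)+\delta$, and combine its guarantee with the two inequalities.
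\end{proof}

\end{document}
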